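# When near-optimality under an iterated risk measure is independent of the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal policy of an unconstrained Markov decision process (MDP) stays optimal at every state it reaches if the objective function is an iterated risk measure built from strictly monotone one-step measures. We study whether this guarantee extends to nearly optimal policies. We consider finite MDPs with cumulative cost in $[0,1]$, and a fixed one-step measure that is law-invariant, normalized, continuous, and strictly monotone. Unless this measure is the certainty equivalent of an expected utility, the worst-case ratio of the expected optimality gap after $n$ steps to the initial gap grows exponentially in $n$. Moreover, any horizon-free bound $C\varepsilon^\theta$ in the initial gap $\varepsilon$ then has $\theta$ bounded away from one. Both lower bounds are explicit in a distance from expected utility, and iterated mean-variance matches their exponents up to absolute constants. For convex, translation-invariant, uniformly strictly monotone measures, we show that horizon-free guarantees exist on all bounded cost ranges exactly when the risk premium is at most a multiple of the variance on each range. For the coherent measures in this class, other than expectation, we find the exact exponential precision that is required.

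*Keywords:* Markov decision processes, iterated risk measures, optimality-consistency, approximate optimality, expected utility

*MSC:* 90C40

## 1. Introduction

In a Markov decision process (MDP), an agent chooses actions over time to keep an objective function of its cumulative cost small. When the objective function is sensitive to risk, a policy that is best for an agent who starts today need not be best for an identical agent who starts tomorrow from the state that the first has reached.

Osogami and Morimura [7, 8] introduce *optimality-consistency* to exclude such disagreement. Expected utilities have this property. So does every iterated risk measure (RM) whose one-step RMs are strictly monotone [8, Corollary 2]. They therefore recommend this large class. For example, iterated conditional tail expectation (CTE) is not optimality-consistent, but it becomes so when each step is mixed with the expectation.

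This guarantee concerns exact optima. Many methods, including policy search and mathematical programming with a stopping tolerance, provide at best a policy that is within some $\varepsilon$ of optimal from the initial state. For expected cost this is harmless, because the expected optimality gap at any later time is also at most $\varepsilon$. One would like a similar guarantee for the whole recommended class.

In this paper, we show that such an improvement is possible only for expected utilities. Let the cumulative cost lie in $[0,1]$. Let the same one-step RM be used at every step, and assume that it is law-invariant, normalized, continuous, and strictly monotone. We measure its distance $\delta_m$ from expected utility on random variables with at most $m$ values. This distance is positive for some $m$ unless the RM is a certainty equivalent. We construct MDPs showing that, in the worst case,

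- the optimality gap is amplified by a factor of at least $(1+\delta_m)^n$ in $n$ steps;
- a bound $C\varepsilon^\theta$ that holds for all $n$ requires $\theta\le 1-\ln(1+\delta_m)/\ln(m+1)$.

These lower bounds are our main result. They use no convexity, translation invariance, or differentiability, and for $m=2$ their exponents are optimal up to absolute constants.

We then ask which weaker guarantees survive for convex, translation-invariant RMs that are uniformly strictly monotone. We show that either a horizon-free power bound holds on every bounded cost range, or there is a range on which no horizon-free bound tends to zero with $\varepsilon$. A one-step inequality decides between the two. Every coherent RM in this class, other than expectation, is of the second kind. This includes the mixture of expectation and CTE proposed in [8].

Section 2 gives an example, and Section 3 defines the setting. Section 4 states and proves the results. Section 5 applies them to objective functions from the literature. Section 6 discusses related work.

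## 2. Dependency of near-optimality on the initial state

A traveler passes $n$ road segments, each of which is independently busy with probability $0.2$. The traveler then chooses between two final routes, and only this choice incurs cost. The detour always costs $1$. The direct route costs $0$ if fewer than $0.4n$ segments were busy, and $1$ otherwise.

The objective function is the iterated RM whose one-step RM is

$$\bar\rho(W)=\eta\,\mathsf E[W]+(1-\eta)\,\mathsf{CTE}_\alpha[W],\tag{1}$$

where $\mathsf{CTE}_\alpha$ is the mean of the worst $1-\alpha$ fraction of outcomes. This is Equation (11) of [8], and it is optimality-consistent for $\alpha,\eta\in(0,1)$. Take $\alpha=0.8$ and $\eta=0.5$. Then

$$\bar\rho(W)\ge 0.6\,W(\text{busy})+0.4\,W(\text{normal}).$$

The optimal value is thus at least the probability that a binomial variable with parameters $n$ and $0.6$ is at least $0.4n$. By Hoeffding's inequality, this probability is at least $1-e^{-0.08n}$. Always taking the detour has value $1$, so it is within $e^{-0.08n}$ of optimal upon departure.

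By the same inequality, the direct route is free with probability at least $1-e^{-0.08n}$. For $n=200$, the policy is optimal up to $1.2\times10^{-7}$ for the first traveler. Yet, with probability above $1-1.2\times10^{-7}$, a second traveler who starts at the junction finds that its gap is the whole cost range.

This example uses the fixed extra weight that (1) places on the worse outcome. A general RM need not have such a weight, and Section 4.2 uses a different construction.

## 3. Markov decision processes

We consider MDPs with a finite horizon $N$, finitely many states and actions, an initial state $s_0$, and no constraints. As in [8], the state $S_k$ at time $k$ records the history and the accumulated cost. The states thus form a tree, and the cumulative cost is a function of $S_N$. All deterministic policies are allowed. The cumulative cost lies in $[0,1]$ unless another range $[0,B]$ is specified.

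A *one-step RM* $\bar\rho$ assigns a real number to each random variable with finitely many values in the cost range, and depends only on its distribution.

**Definition 3.1.** *A one-step RM is* regular *if it has the following properties on every finite probability space:*

- *(normalization) $\bar\rho(c)=c$ for every constant $c$;*
- *(strict monotonicity) $V\le W$ and $\Pr(V<W)>0$ imply $\bar\rho(V)<\bar\rho(W)$;*
- *(continuity) $\bar\rho(W)$ is continuous in the values of $W$.*

*It is a* certainty equivalent *if $\bar\rho(W)=u^{-1}(\mathsf E[u(W)])$ for a continuous, strictly increasing $u$.*

Strict monotonicity is the hypothesis of [8, Corollary 2]. Given regular one-step RMs $\bar\rho_0,\bar\rho_1,\dots$, the iterated RM of a cumulative cost $X$ is

$$\rho_N(X)=X,\qquad \rho_k(X)=\bar\rho_k\big(\rho_{k+1}(X)\mid S_k\big),$$

where $\bar\rho_k$ is applied to the conditional distribution. We call the iterated RM *stationary* if $\bar\rho_k=\bar\rho$ for all $k$.

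Let $V^\pi(s)$ be the iterated RM of the cumulative cost for an agent who starts from $s$ and follows $\pi$. Let $V^\star(s)=\min_\pi V^\pi(s)$. By backward induction, a single policy $\pi^\star$ attains these minima at all states. The *optimality gap* is $\Delta^\pi(s)=V^\pi(s)-V^\star(s)$.

## 4. Conditions for the preservation of near-optimality

We compare the gap of the first agent with the expected gap of an agent who starts $n$ steps later.

**Definition 4.1.** *For $n\ge0$ and $\varepsilon\ge0$, let*

$$\omega_n(\varepsilon)=\sup \mathsf E^\pi[\Delta^\pi(S_n)],$$

*where the supremum is over all MDPs with $N>n$ and all policies with $\Delta^\pi(s_0)\le\varepsilon$. The* amplification factor *and the* horizon-free modulus *are, respectively,*

$$C_n=\sup_{\varepsilon>0}\frac{\omega_n(\varepsilon)}{\varepsilon},\qquad \omega_\infty(\varepsilon)=\sup_n\omega_n(\varepsilon).$$

*We write $\omega^B_\infty$ when the cost range is $[0,B]$.*

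In this notation, the guarantee of [8] for unconstrained MDPs is $\omega_n(0)=0$.

### 4.1. Preliminaries

A *pair* on times $k,\dots,n$ consists of a finite probability tree with its root at time $k$ and its leaves at time $n$, together with two functions $Y\le X$ from the leaves to the cost range. We define $\rho_k(X)$ and $\rho_k(Y)$ by the same recursion as above. The *weight* of the pair is $\mathsf E[X-Y]$.

**Lemma 4.1.** *The value $\omega_n(\varepsilon)$ is the supremum of the weights of the pairs on times $0,\dots,n$ with $\rho_0(X)-\rho_0(Y)\le\varepsilon$.*

*Proof.* Given a pair, let an MDP follow its tree without decisions. At time $n$, let the agent choose between the sure costs $X$ and $Y$. The policy that always pays $X$ has gap $\rho_0(X)-\rho_0(Y)$ at $s_0$ and gap $X-Y$ at $S_n$.

Conversely, given an MDP and $\pi$, put $X=V^\pi(S_n)$ and $Y=V^\star(S_n)$ on the tree generated by $\pi$. Then $\rho_0(X)=V^\pi(s_0)$. Also, $\rho_0(Y)$ is the value of following $\pi$ until time $n$ and $\pi^\star$ afterwards, so $\rho_0(Y)\ge V^\star(s_0)$. Hence $\rho_0(X)-\rho_0(Y)\le\Delta^\pi(s_0)$, and the weight is $\mathsf E^\pi[\Delta^\pi(S_n)]$. □

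**Definition 4.2.** *For $m\ge2$, the* distance from expected utility *is*

$$\delta_m(\bar\rho)=\inf_u\,\sup_W\,\big|\mathsf E[u(W)]-u(\bar\rho(W))\big|.$$

*Here $u$ ranges over nondecreasing functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$, and $W$ ranges over random variables with at most $m$ values in $[0,1]$.*

**Lemma 4.2.** *A regular $\bar\rho$ is a certainty equivalent if and only if $\delta_m(\bar\rho)=0$ for all $m$.*

*Proof.* For a certainty equivalent, an affine rescaling of its $u$ shows that $\delta_m=0$.

For the converse, choose for each $m$ a function $u_m$ whose error is at most $1/m$ on variables with at most $m$ values. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $u$ with $u(0)=0$ and $u(1)=1$. This limit satisfies

$$u(\bar\rho(W))=\mathsf E[u(W)]\quad\text{for every }W.$$

Taking Bernoulli variables for $W$ shows that $u$ maps onto $[0,1]$. Hence $u$ is continuous.

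Suppose that $u(x)=u(y)$ for some $x<y$. Choose $z\in\{0,1\}$ with $u(z)\ne u(x)$. For $p\in(0,1)$, let $a_p$ be the value under $\bar\rho$ of the variable that equals $x$ with probability $p$ and $z$ otherwise. Define $b_p$ in the same way with $y$ in place of $x$. Strict monotonicity gives $a_p<b_p$, and $u$ equals $pu(x)+(1-p)u(z)$ throughout $[a_p,b_p]$. These are uncountably many disjoint nondegenerate intervals, which is impossible. Thus $u$ is strictly increasing. □

### 4.2. Lower bounds

**Theorem 4.1.** *Let $\bar\rho_0,\dots,\bar\rho_{n-1}$ be regular, $m\ge2$, and $\theta\in(0,1]$. If $\omega_n(\varepsilon)\le C\varepsilon^\theta$ for all $\varepsilon\in(0,1]$, then*

$$C\ \ge\ (m+1)^{-n(1-\theta)}\prod_{k=0}^{n-1}\big(1+\delta_m(\bar\rho_k)\big).$$

*In particular, $C_n\ge\prod_{k<n}(1+\delta_m(\bar\rho_k))$.*

The proof builds many pairs whose intervals $[\rho_0(Y),\rho_0(X)]$ tile $[0,1]$, so that their initial gaps sum to one. At each stage we treat their accumulated weight as a candidate utility function. The one-step RM must disagree with this candidate, and we use the disagreement to increase the total weight.

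*Proof.* Fix $d_k\in(0,\delta_m(\bar\rho_k))$ when this distance is positive, and put $d_k=0$ otherwise. By backward induction on $k$, we construct a nondecreasing function $u_k$ on $[0,1]$ with $u_k(0)=0$, and a finite set $F_k\subset(0,1)$, with the following properties.

1. We have $u_k(1)\ge\prod_{j=k}^{n-1}(1+d_j)$.
2. We have $|F_k|+1\le(m+1)^{n-k}$.
3. If $0\le a\le b\le1$ and $(a,b)\cap F_k=\emptyset$, then there is a pair on times $k,\dots,n$ with $\rho_k(Y)=a$, $\rho_k(X)=b$, and weight $u_k(b)-u_k(a)$.

For $k=n$, take $u_n(v)=v$ and $F_n=\emptyset$.

Now let $u=u_{k+1}$ and $F=F_{k+1}$ be given. If $d_k=0$, keep $u$ and $F$, and precede each pair by a deterministic transition.

If $d_k>0$, apply Definition 4.2 to $u/u(1)$. This gives a variable $W$ on at most $m$ outcomes, each of positive probability, such that

$$\big|\mathsf E[u(W)]-u(w)\big|>d_k\,u(1),\qquad\text{where }w=\bar\rho_k(W).\tag{2}$$

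This $W$ is not constant, so $0<w<1$. We define two intervals and a path of random variables, indexed by $\lambda\in[0,1]$, according to the sign in (2).

- If $\mathsf E[u(W)]>u(w)$, let $I=[0,w]$ and $J=[w,1]$, and use the path $\lambda W$.
- If $\mathsf E[u(W)]<u(w)$, let $I=[w,1]$ and $J=[0,w]$, and use the path $W+\lambda(1-W)$.

Along the path, $\bar\rho_k$ is continuous and strictly increasing, with image $I$. We can therefore parametrize the path continuously as $(W_v)_{v\in I}$, with $\bar\rho_k(W_v)=v$. For each outcome $i$, the map $v\mapsto W_v(i)$ is either strictly increasing or constantly $0$ or $1$.

Define $u_k$ by $u_k(0)=0$ and

$$u_k(b)-u_k(a)=\begin{cases}\mathsf E[u(W_b)-u(W_a)]&\text{if }a,b\in I,\\ u(b)-u(a)&\text{if }a,b\in J.\end{cases}$$

This function is nondecreasing. In both cases, adding the increments over $I$ and $J$ gives

$$u_k(1)=u(1)+\big|\mathsf E[u(W)]-u(w)\big|.$$

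Property 1 now follows from (2).

Let $F_k$ consist of $w$, the points of $F$, and the interior points $v$ of $I$ at which $W_v(i)\in F$ for some $i$. There are at most $m|F|$ points of the last kind. Hence

$$|F_k|+1\le(m+1)|F|+2\le(m+1)(|F|+1),$$

which gives property 2.

For property 3, suppose that $(a,b)$ misses $F_k$. Since $w\in F_k$, the interval $[a,b]$ lies in $I$ or in $J$. If it lies in $J$, use a deterministic transition to the pair for $[a,b]$ at time $k+1$.

If it lies in $I$, the intermediate value theorem shows that each interval $(W_a(i),W_b(i))$ misses $F$. Let the root branch according to the outcomes of $W$, and attach to outcome $i$ the pair for $[W_a(i),W_b(i)]$ at time $k+1$. Then $\rho_k(Y)=\bar\rho_k(W_a)=a$ and $\rho_k(X)=\bar\rho_k(W_b)=b$. The weight is $\mathsf E[u(W_b)-u(W_a)]$, as required. This completes the induction.

The set $F_0$ divides $[0,1]$ into $L\le(m+1)^n$ intervals, whose lengths $\varepsilon_i$ sum to one. By properties 1 and 3, Lemma 4.1, and concavity,

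$$\prod_{k<n}(1+d_k)\le u_0(1)\le\sum_{i=1}^L\omega_n(\varepsilon_i)\le C\sum_{i=1}^L\varepsilon_i^\theta\le C\,L^{1-\theta}.$$

Letting each $d_k$ tend to $\delta_m(\bar\rho_k)$ proves the theorem. □

We call an increasing function *bi-Lipschitz* if its difference quotients are bounded away from zero and infinity.

**Corollary 1.** *Consider a stationary iterated RM with a regular $\bar\rho$.*

*(i) If $\bar\rho$ is not a certainty equivalent, then $\delta=\delta_m(\bar\rho)>0$ for some $m$, and $C_n\ge(1+\delta)^n$ for all $n$. Any bound $\omega_\infty(\varepsilon)\le C\varepsilon^\theta$ on $(0,1]$ requires*

$$\theta\le1-\frac{\ln(1+\delta)}{\ln(m+1)}.$$

*(ii) If $\bar\rho$ is a certainty equivalent with a bi-Lipschitz $u$, then $\sup_nC_n<\infty$.*

*(iii) If $\bar\rho$ is any other certainty equivalent, then $C_n=\infty$ for all $n\ge1$.*

*Proof.* Part (i) follows from Lemma 4.2 and Theorem 4.1, letting $n\to\infty$ for the second claim. A bound with $\theta>1$ would imply one with $\theta=1$.

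For (ii), let the difference quotients of $u$ lie in $[c_1,c_2]$ with $c_1>0$. The recursion gives $u(\rho_0(X))=\mathsf E[u(X)]$. Every pair therefore satisfies

$$c_1\mathsf E[X-Y]\le\mathsf E[u(X)-u(Y)]\le c_2\big(\rho_0(X)-\rho_0(Y)\big).$$

For (iii), adding deterministic steps shows that $C_n\ge C_1$. Suppose that $C_1<\infty$. Normalize $u(0)=0$ and $u(1)=1$, and put $g=u^{-1}$. Fix $y<x$ and $c\in(0,1)$. For small $p>0$, there is a $z$ with $pu(y)+(1-p)u(z)=c$. The one-step pair $(Y,X)$ that equals $(y,x)$ with probability $p$ and $(z,z)$ otherwise gives

$$p(x-y)\le C_1\Big(g\big(c+p(u(x)-u(y))\big)-g(c)\Big).$$

Thus $g'(c)\ge q/C_1$ wherever the derivative exists, where $q=(x-y)/(u(x)-u(y))$. Because $g$ is increasing, $g(b)-g(a)\ge\int_a^bg'$. Hence every difference quotient of $g$ is at least $1/C_1$ times every other. One of them equals $1$, so all lie in $[1/C_1,C_1]$. Then $u$ is bi-Lipschitz, a contradiction. □

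In particular, the amplification factor is either bounded or at least exponential. Polynomial growth does not occur.

### 4.3. Remarks on the tightness of the lower bounds

Our upper bounds use three standard estimates. The second is a discrete form of the energy inequality from the theory of BMO martingales [4]. We include the proofs.

**Lemma 4.3.** *Consider a finite probability tree on times $0,\dots,n$.*

*(i) Let $V_k\in[0,B]$ be a supermartingale, and let $v_k=\mathsf{Var}[V_{k+1}\mid S_k]$. Then $\mathsf E[\sum_{k\ge\ell}v_k\mid S_\ell]\le B^2$ for all $\ell$.*

*(ii) Let $\xi_k\in[0,1]$ be a function of $S_{k+1}$, and suppose that $\mathsf E[\sum_{k\ge\ell}\xi_k\mid S_\ell]\le1$ for all $\ell$. Then $\mathsf E[\exp(\sum_k\xi_k/3)]\le2$.*

*(iii) If $Z>0$, $0\le T\le B$, and $s>0$, then $\mathsf E[T]\le\mathsf E[ZT]^{s/(1+s)}\big(B\,\mathsf E[Z^{-s}]\big)^{1/(1+s)}$.*

*Proof.* For (i), sum the inequalities $\mathsf E[(B-V_{k+1})^2\mid S_k]\ge v_k+(B-V_k)^2$.

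For (ii), let $M_\ell=\exp(\sum_{k\ge\ell}\xi_k/3)$, so that $M_n=1$. Telescoping gives

$$M_\ell=1+\sum_{k\ge\ell}(e^{\xi_k/3}-1)M_{k+1}\le1+\tfrac12\sum_{k\ge\ell}\xi_kM_{k+1}.$$

Backward induction then yields $\mathsf E[M_\ell\mid S_\ell]\le2$.

For (iii), apply Hölder's inequality to $T=(ZT)^{s/(1+s)}(Z^{-s}T)^{1/(1+s)}$. □

**Proposition 1.** *For $0<\gamma\le1/2$, the one-step RM $\bar\rho(W)=\mathsf E[W]+\frac\gamma2\mathsf{Var}[W]$ is regular on $[0,1]$. It satisfies $\delta_2(\bar\rho)\ge\gamma^2/180$, and its stationary iterated RM satisfies*

$$C_n\le2e^{\gamma^2n},\qquad\omega_\infty(\varepsilon)\le2\,\varepsilon^{1/(1+3\gamma^2)}.$$

*Proof.* The derivative of $\bar\rho$ with respect to the value at an outcome $i$ of probability $p_i$ is

$$p_i\big(1+\gamma(W(i)-\mathsf E[W])\big)\ge p_i/2.\tag{3}$$

Hence $\bar\rho$ is regular.

A Bernoulli variable with mean $p$ has value $a(p)=p+\gamma p(1-p)/2$. Put $c=a(1/2)$, and let $W$ equal $c$ or $0$ with equal probabilities. Then

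$$\bar\rho(W)=\frac c2+\frac{\gamma c^2}8=a(1/4)+\frac{\gamma^2}{64}+\frac{\gamma^3}{512}.$$

Since $a'\le9/8$ on $[1/4,1]$, we have $a(p)\le\bar\rho(W)$ for $p=1/4+\gamma^2/72$. If a function $u$ in Definition 4.2 has error at most $d$ on two-valued variables, then

$$p-d\le u(a(p))\le u(\bar\rho(W))\le\tfrac12u(c)+d\le\tfrac14+\tfrac32d.$$

Thus $d\ge\gamma^2/180$.

Now take a pair on times $0,\dots,n$. By the mean value theorem, the chain rule, and (3), there is a $t\in(0,1)$ such that

$$\rho_0(X)-\rho_0(Y)=\mathsf E[Z(X-Y)],\qquad Z=\prod_{k<n}(1+\gamma J_k),$$

where $V_k=\rho_k(Y+t(X-Y))$ and $J_k=V_{k+1}-\mathsf E[V_{k+1}\mid S_k]$.

The process $V$ is a supermartingale in $[0,1]$, so $\sum_kJ_k\ge V_n-V_0\ge-1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $e^{-\gamma}\ge1/2$, we obtain

$$Z\ge\tfrac12\exp\Big(-\gamma^2\sum_kJ_k^2\Big).$$

Since $J_k^2\le1$, this proves the bound on $C_n$.

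Take $s=1/(3\gamma^2)$ and $\xi_k=J_k^2$. Parts (i) and (ii) of Lemma 4.3 give $\mathsf E[Z^{-s}]\le2^{1+s}$. Part (iii), with $T=X-Y$, proves the bound on $\omega_\infty$. □

For this family, Theorem 4.1 and Proposition 1 give

$$(1+\delta_2)^n\le C_n\le2e^{180\,\delta_2n},\qquad\frac{\ln(1+\delta_2)}{\ln3}\le1-\theta^\star\le540\,\delta_2,$$

where $\theta^\star$ is the supremum of the attainable horizon-free exponents. The same two results give $\delta_2\le e^{\gamma^2}-1$, so the family contains RMs arbitrarily close to expected utility. The order in $\delta_2$ of both exponents in Theorem 4.1 is therefore optimal.

### 4.4. Necessary and sufficient conditions for convex risk measures

Proposition 1 shows that a horizon-free guarantee can survive outside expected utility, whereas Section 2 shows that it can be lost entirely. We now locate the boundary for convex RMs.

**Definition 4.3.** *A one-step RM, defined on all real random variables with finitely many values, is a* uniformly strict convex RM *if it has the following properties:*

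- *it is convex, $\bar\rho(0)=0$, and $\bar\rho(W+c)=\bar\rho(W)+c$ for every constant $c$;*
- *for each $B>0$, there is an $\eta_B>0$ such that $\bar\rho(X)-\bar\rho(Y)\ge\eta_B\,\mathsf E[X-Y]$ whenever $0\le Y\le X\le B$.*

Such an RM is regular on every cost range. The second property says that the amplification in a single step is finite. It holds for (1) with $\eta_B=\eta$.

**Theorem 4.2.** *For the stationary iterated RM of a uniformly strict convex RM, the following are equivalent.*

*(a) For every $B>0$, $\omega^B_\infty(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*(b) For every $B>0$, there are $C<\infty$ and $\theta>0$ such that $\omega^B_\infty(\varepsilon)\le C\varepsilon^\theta$ for all $\varepsilon>0$.*

*(c) For every $B>0$, there is a $K<\infty$ such that $|\bar\rho(W)-\mathsf E[W]|\le K\,\mathsf{Var}[W]$ for all $W$ with values in $[0,B]$.*

*If (c) fails on the range $[0,R]$, then $\omega_\infty^{R+2}(\varepsilon)\ge1/2$ for every $\varepsilon>0$.*

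*Proof.* Clearly (b) implies (a). Part I proves the last statement, and hence that (a) implies (c). Part II proves that (c) implies (b).

*Part I.* This part does not use convexity. Replacing $\bar\rho(W)$ with $-\bar\rho(-W)$ leaves $\omega^B_\infty$ unchanged, as one sees by replacing each pair $(Y,X)$ with $(B-X,B-Y)$. We may therefore assume that $(\bar\rho(W)-\mathsf E[W])/\mathsf{Var}[W]$ is unbounded above over nonconstant $W$ in $[0,R]$. Put $B=R+2$.

We first construct a rare event with a large risk. Fix an integer $L\ge1$, put $p=1/(2L)$, and choose $\lambda>0$ with $e^{-\lambda}\le p/2$. Choose $W$ in $[0,R]$ with

$$d:=\bar\rho(W)-\mathsf E[W]>\lambda e^{\lambda R}\,\mathsf{Var}[W].$$

The inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$\mathsf E\big[e^{\lambda(W-\bar\rho(W))}\big]\le\exp\big(-\lambda d+\lambda^2e^{\lambda R}\,\mathsf{Var}[W]\big)\le1.$$

Let $U_0=1$. Let $U_k$ be the random walk with independent increments distributed as $W-\bar\rho(W)$, stopped on leaving $(0,2)$. Then $e^{\lambda U_k}$ is a supermartingale, so the walk ever reaches $[2,\infty)$ with probability at most $e^{-\lambda}\le p/2$. Its drift before stopping is negative, so it stops almost surely. For a sufficiently large $\ell$, the event $A=\{U_\ell>0\}$ thus has probability at most $p$.

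Translation invariance gives $\rho_0(U_\ell)=1$. Since $U_\ell\le B\,\mathbf 1_A$, we have $\rho_0(B\,\mathbf 1_A)\ge1$.

Next, define

$$\Phi(x)=\rho_0(B\,\mathbf 1_A+x\,\mathbf 1_{A^c})\in[x,B]\qquad\text{for }x\in[0,B].$$

Put $x_0=0$ and $x_{j+1}=\Phi(x_j)$. This sequence is nondecreasing and bounded by $B$, and $x_1\ge1$. Hence $x_{j+1}-x_j\le B/L$ for some $j<L$.

Run $j$ independent copies of the tree one after another. If $A$ occurs in some copy, let $X=Y=B$. Otherwise, let $X=x_1$ and $Y=0$. By stationarity, $\rho_0(Y)=x_j$ and $\rho_0(X)=x_{j+1}$. The weight is at least $(1-p)^jx_1\ge1/2$. Thus $\omega^B_\infty(B/L)\ge1/2$ for every $L$, as claimed.

*Part II.* For $t\in(0,1]$, convexity gives $\bar\rho(W)\ge\bar\rho(tW)/t$. By (c), the right side tends to $\mathsf E[W]$ as $t\downarrow0$. Hence $\bar\rho\ge\mathsf E$.

Fix $B$. Let $K\ge1$ and $\eta\le1$ be the constants of (c) and Definition 4.3 for the range $[0,B+2]$. By translation invariance, they also apply on $[-1,B+1]$.

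Take a pair in $[0,B]$, and put $V_k=\rho_k(Y)$ and $v_k=\mathsf{Var}[V_{k+1}\mid S_k]$. The process $V$ is a supermartingale. At each node at time $k$, the RM is a finite convex function of the values at the children. It thus has a subgradient $D_k$ at $V_{k+1}$:

$$\bar\rho(V_{k+1}+H)\ge\bar\rho(V_{k+1})+\mathsf E[D_kH]\qquad\text{for all }H.\tag{4}$$

In (4) and in the one-step calculations below, everything is conditional on the node. Taking $H=\pm1$ gives $\mathsf E[D_k]=1$. Taking $H$ to be minus the indicator of one child gives $D_k\ge\eta$. Backward induction in (4), with $H=\rho_{k+1}(X)-V_{k+1}$, yields

$$\rho_0(X)-\rho_0(Y)\ge\mathsf E[Z(X-Y)],\qquad Z=\prod_{k<n}D_k.\tag{5}$$

We now show that $D_k$ is close to one when $v_k$ is small. Put

$$G=D_k-1,\qquad h=\mathsf E[G\min(G,1)],\qquad H=\frac{\min(G,1)}{4K}.$$

Then $|H|\le1$ and $\mathsf E[H^2]\le h/(16K^2)$. By (4), the inequality $\bar\rho\ge\mathsf E$, and (c),

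$$\frac h{4K}=\mathsf E[GH]\le\bar\rho(V_{k+1}+H)-\mathsf E[V_{k+1}+H]\le K\,\mathsf{Var}[V_{k+1}+H]\le2Kv_k+\frac h{8K}.$$

Thus $h\le16K^2v_k$. Considering $G\le1$ and $G>1$ separately shows that $G^2/D_k\le G\min(G,1)/\eta$. With $M=16K^2/\eta$, we obtain

$$\mathsf E[D_k^{-1}\mid S_k]=1+\mathsf E[G^2/D_k\mid S_k]\le1+Mv_k.$$

Choose $s\in(0,1/2]$ with $2sMB^2\le1/3$. Jensen's inequality gives $\mathsf E[D_k^{-2s}\mid S_k]\le e^{2sMv_k}$, and therefore

$$\mathsf E\big[Z^{-2s}e^{-2sM\sum_kv_k}\big]\le1.$$

Parts (i) and (ii) of Lemma 4.3, with $\xi_k=v_k/B^2$, give $\mathsf E[e^{2sM\sum_kv_k}]\le2$. By the Cauchy–Schwarz inequality, $\mathsf E[Z^{-s}]\le\sqrt2$. Since $s$ depends on neither $n$ nor the pair, (5) and Lemma 4.3(iii) prove (b) with $\theta=s/(1+s)$. □

### 4.5. The precision needed for coherent risk measures

A convex RM is *coherent* if it is also positively homogeneous. Its risk premium $\bar\rho(W)-\mathsf E[W]$ scales linearly with $W$, while the variance scales quadratically. Condition (c) therefore fails unless the RM is the expectation.

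The *envelope* of a coherent $\bar\rho$ consists of the variables $D$, on any finite probability space, such that $\mathsf E[DW]\le\bar\rho(W)$ for all $W$ on that space. We use a standard fact about finite sublinear functions: every subgradient $D$ at $W$ belongs to the envelope and satisfies $\mathsf E[DW]=\bar\rho(W)$.

**Theorem 4.3.** *Let $\bar\rho$ be a uniformly strict convex RM that is coherent and is not the expectation. Let $r^\star$ be the supremum of $\mathsf E[-\ln D]$ over its envelope. Then $0<r^\star<\infty$, and the stationary iterated RM with costs in $[0,1]$ satisfies*

$$\lim_{n\to\infty}\omega_n(e^{-rn})=\begin{cases}1&\text{if }0<r<r^\star,\\0&\text{if }r>r^\star.\end{cases}$$

The argument adapts the proof of the Chernoff–Stein lemma [2].

*Proof.* Testing with $W=\pm1$ and with minus the indicator of one outcome shows that every $D$ in the envelope has mean one and is at least $\eta_1$. Some such $D$ is nonconstant, because $\bar\rho$ is not the expectation. Jensen's inequality thus gives $0<r^\star\le\ln(1/\eta_1)$. Also, $(\ln x)^2\le x$ for $x\ge1$, so

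$$\mathsf E[(\ln D)^2]\le\sigma^2:=1+(\ln\eta_1)^2.$$

Let $r<r^\star$, and choose $D$ in the envelope with $\mathsf E[-\ln D]>r$. Form the tree of $n$ independent copies of its probability space, and let $Z$ be the product of the copies of $D$. By the law of large numbers, the probability of $A=\{Z\le e^{-rn}\}$ tends to one. Put $X=1$ and $Y=1-\mathbf 1_A$. Backward induction gives

$$\rho_0(Y)\ge\mathsf E[ZY]=1-\mathsf E[Z\mathbf 1_A]\ge1-e^{-rn}.$$

Hence $1\ge\omega_n(e^{-rn})\ge\Pr(A)\to1$.

Let $r>r'>r^\star$, and take a pair with $\rho_0(X)-\rho_0(Y)\le e^{-rn}$. The derivation of (5) did not use (c), so (5) holds with each $D_k$ in the envelope. The terms of $-\ln Z=\sum_k(-\ln D_k)$ have conditional means at most $r^\star$ and conditional variances at most $\sigma^2$. Chebyshev's inequality for the sum of the conditionally centered terms gives

$$\mathsf E[X-Y]\le\Pr(Z<e^{-r'n})+e^{r'n}\,\mathsf E[Z(X-Y)]\le\frac{\sigma^2}{n(r'-r^\star)^2}+e^{-(r-r')n}.$$

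This bound tends to zero uniformly over the pairs. □

## 5. Implications for previously studied objective functions

### 5.1. Expected utilities

The entropic risk measure $\mathsf{ERM}_\gamma[W]=\gamma^{-1}\ln\mathsf E[e^{\gamma W}]$ is a certainty equivalent. The proof of Corollary 1(ii) gives $C_n\le e^{|\gamma|}$ for costs in $[0,1]$.

Osogami and Morimura offer a choice among expectation, ERM, and other optimality-consistent RMs. Among stationary iterated RMs with a regular one-step RM, subexponential amplification narrows the third option to expected utilities. If translation invariance is also required, only expectation and ERM remain, since they are the only translation-invariant certainty equivalents [6].

Varying the one-step RM over time helps only to a limited extent. By Theorem 4.1, bounded amplification requires $\sum_k\delta_m(\bar\rho_k)<\infty$ for every $m$.

### 5.2. Mixtures with the expectation

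Theorem 4.3 applies to (1). Every $D$ in its envelope has mean one and takes values in $[\eta,\eta+(1-\eta)/(1-\alpha)]$. The variable that takes the two endpoints with probabilities $\alpha$ and $1-\alpha$ belongs to the envelope. By convexity of $-\ln$, it attains the supremum:

$$r^\star=-\alpha\ln\eta-(1-\alpha)\ln\Big(\eta+\frac{1-\eta}{1-\alpha}\Big).$$

For the parameters of Section 2, $r^\star\approx0.335$. A worst-case guarantee thus needs about half a bit of additional precision for each step.

In contrast, consider $\eta\,\mathsf E+(1-\eta)\,\mathsf{ERM}_\gamma$ with $\gamma>0$ and $\eta\in(0,1)$. This is a uniformly strict convex RM. It satisfies (c), because $0\le\mathsf{ERM}_\gamma[W]-\mathsf E[W]\le\gamma e^{\gamma B}\,\mathsf{Var}[W]$ on $[0,B]$. By Theorem 4.2, it has a horizon-free power guarantee on every bounded cost range.

## 6. Conclusion

Optimality-consistency holds for every iterated RM with regular one-step RMs. We have shown that, in the stationary case, its extension to approximate optimality with a horizon-free constant holds exactly for expected utilities with a bi-Lipschitz utility function (Corollary 1). For uniformly strict convex RMs, we have characterized the weaker horizon-free guarantees (Theorem 4.2) and found the required exponential precision in the coherent case (Theorem 4.3).

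The closest earlier results concern exact optima. Besides [7, 8], they include [11, Proposition 6.80] and Shapiro and Ugurlu [12], who explain the role of strict monotonicity for the nested RMs of [9]. Kupper and Schachermayer [5] characterize certainty equivalents, under regularity assumptions, by time-consistency and law invariance of the *whole* dynamic RM. We assume law invariance only for each step. Beiglböck, Pesenti, and Sylvestre [1] study this weaker invariance for monetary RMs and show that it is compatible with a large class of time-consistent RMs. In Corollary 1, law invariance of the whole RM is a consequence of stability.

Iancu, Petrik, and Subramanian [3] compare the values of iterated and static RMs. Stadje [13] shows that the iteration of common RMs must be rescaled to have a continuous-time limit. The variance scaling in condition (c) is a uniform version of the second-order risk aversion of Segal and Spivak [10]. Our upper bounds borrow the idea of controlling negative moments of a density through a BMO estimate [4].

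Our results are worst-case statements about policies whose quality is certified only from the initial state. They do not limit algorithms, such as backward induction, that control the error at every state. The MDPs constructed in Theorem 4.1 can also have exponentially many states. We leave open whether its lower bounds hold on MDPs with polynomially many states before history is added.
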